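# Sharp Limits of Targeted Opinion Control on Gaussian Similarity Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adoption-opinion model of Alutto, Bellotti, Dabbene and Ravazzi, the social network is built from survey profiles by a Gaussian kernel with median bandwidth and a distance cutoff. In their simulations the allocation of an opinion budget hardly matters, and reducing dissatisfaction works better than shaping opinions. We determine how much allocation can matter on networks of this kind.

When the $n$ communities differ only in network position, the largest saving over the equal split is a factor $L$. It equals $n$ times the largest PageRank of the row-normalized kernel, with the social weight $\lambda$ as damping factor. If the cutoff removes no link, the supremum of $L$ is $\frac{\lambda}{2}\sqrt{\theta n}+O(1)$, where $\theta=1-1/\sqrt2$. With $k$ survey items, no cut link and $\lambda\ge1/2$, its supremum over all $n$ is $(\Theta(k/(1-\lambda)))^{k/4}$. If the weights below $\tau$ are cut, the supremum has order $\sqrt{n+\tau n^2}$ for fixed $\lambda$.

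We then establish a phase transition. Suppose that the equal split needs a fraction $\mu\in(0,1)$ of the maximal campaign to destabilize the adoption-free equilibrium. On the most favorable networks without cut links, the least budget is $\Theta(\sqrt n)$ if $\mu<\lambda\theta$ and $\Theta(n)$ if $\mu>\lambda\theta$. In the first regime, under weak behavioral feedback, we construct networks on which the ranking of the two policies is reversed.

## I. Introduction

Programs that promote sustainable technologies must decide whom to address and by which means. Network models suggest addressing central individuals. Whether this pays depends on the network, which is seldom observed and may have to be reconstructed from the similarity of survey answers.

This is the approach of Alutto, Bellotti, Dabbene and Ravazzi [1], who couple a compartmental adoption model with Friedkin-Johnsen opinions [2]. On German data they compare four ways of dividing a budget: by size, by mobility, by in-degree and by PageRank. For opinion campaigns, all four give a final adoption between $0.128$ and $0.13$. A smaller budget spent on reducing dissatisfaction gives between $0.66$ and $0.8$. Related papers treat predictive control [3] and competing innovations [4], [5]. To our knowledge, it has not been determined how much a better allocation could gain on a network built in this way.

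The influence of one agent on the average Friedkin-Johnsen opinion is a PageRank [6], so the question concerns the column sums of powers of a stochastic matrix. The same sums govern the wisdom of crowds [7], [8]. Symmetry of the weights does not keep them small. PageRank, normalized to have mean one, is at most the degree on an undirected graph [9], but a star makes it linear in $n$. With symmetric weights, the column sums can also be $o(n)$ after one step and fail to be so after two [8, Example 5].

More is known in a fixed dimension $k$. The covering lemma of kernel regression [10] bounds the one-step column sums by a constant depending on $k$, and iterating it gives a bound exponential in time. For semigroups with Gaussian upper bounds on Euclidean domains, Vogt [11], after Davies and Simon [12] and Ouhabaz [13], proved $L^\infty$ growth of order at most $t^{k/4}$. These results do not give the dependence on $n$ in unrestricted dimension, nor the long-time behavior for an arbitrary finite set of profiles.

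### A. Our contribution

We measure the value of targeting by the *leverage* $L$, which is $n$ times the largest PageRank. Our results are the following.

- We find the largest leverage of a network built as in [1]. For fixed $\lambda$ it is determined up to a constant factor for every cutoff, and up to an additive constant when no link is cut (Theorem 1).
- With $k$ survey items, the leverage is bounded independently of $n$. Without cut links and for $\lambda\ge1/2$, we determine its supremum up to a factor exponential in $k$ (Theorem 2).
- For identical communities and no cut links, the least budget that launches adoption on the most favorable network changes from order $\sqrt n$ to order $n$ at an explicit threshold (Theorem 3).
- For arbitrary communities, dissatisfaction control reproduces the equilibrium adoption and dissatisfaction of any opinion campaign at a cost controlled by $L$ (Proposition 2). A loss of order $\sqrt n$ does occur, and the PageRank and in-degree rules can have opposite outcomes (Theorem 4).

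The main step for Theorem 1 is an inequality that uses the positive semidefiniteness of the entrywise square root of the kernel. The upper bounds in Theorem 2 adapt Davies' method of exponential weights [14], as used in [11].

### B. Outline

Section II describes the model and defines the leverage. Section III states the bounds on it, and Section IV applies them to the two control policies. Section V concludes. The proofs are in the Appendix.

### C. Notation

We write $\mathbf 1$ for the all-ones vector, $\operatorname{ave}(x)$ for the mean of the entries of $x$, and $|z|$ for the Euclidean norm of a profile. The sign $\le$ between vectors or matrices is entrywise, $\preceq$ is the semidefinite order, and $\circ$ is the entrywise product. Throughout,
$$\theta:=1-1/\sqrt2\approx0.293 .$$

## II. Model description

### A. Coupled adoption-opinion model

Community $i\in\{1,\dots,n\}$ has population share $f_i>0$, mobility $m_i>0$ and opinion $x_i\in[0,1]$. The fractions of its members who are susceptible, adopters and dissatisfied are $s_i,a_i,d_i\ge0$, with sum one. Put $y=\sum_if_im_ia_i/\sum_if_im_i$. In these variables, the model of [1] with both of its controls is
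$$
\begin{aligned}
a_i(t+1)&=a_i+\beta m_ix_is_i\,y-\delta_i(1-v_i)a_i,\\
d_i(t+1)&=d_i+\delta_i(1-v_i)a_i-\gamma x_id_i,\\
x(t+1)&=A(x^0+u)+\Lambda Wx+y\,\Xi\mathbf 1,
\end{aligned}\tag{1}
$$
where the right-hand sides are evaluated at time $t$. The diagonal matrices $A,\Lambda,\Xi$ have nonnegative entries with $\alpha_i+\lambda_i+\xi_i=1$. The vector $x^0$ contains the predispositions. It is also the initial opinion in [1], while we allow any initial opinion.

An *opinion control* is admissible if $0\le u\le\mathbf 1-x^0$, and a *dissatisfaction control* if $0\le v\le\mathbf 1$. As in [1], their budgets are $\|u\|_1$ and $\|v\|_1$. One control is used at a time, and it is constant unless stated otherwise.

**Assumption 1.** For all $i$, $\beta m_i\in(0,1]$, $\alpha_i>0$ and $\gamma,\delta_i,x^0_i\in(0,1)$. Moreover, $\lambda:=\max_i\lambda_i>0$.

This assumption holds throughout, and it implies $\lambda<1$. For row-stochastic $W$, the adoption-free equilibrium has opinions
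$$x^*(u)=R(x^0+u),\qquad R=(I-\Lambda W)^{-1}A .$$

### B. Social network construction

Each community has a profile $z_i\in\mathbb R^k$, where $k$ is the number of survey items. Let $\sigma>0$ be the median of the distances $|z_i-z_l|$, $i\neq l$, and let $r\in(0,\infty]$ be a cutoff. Define
$$
K_{il}=\begin{cases}e^{-|z_i-z_l|^2/(2\sigma^2)},&|z_i-z_l|\le r,\\ 0,&\text{otherwise,}\end{cases}
\qquad \kappa=K\mathbf 1,\quad D=\operatorname{diag}(\kappa),\quad W=D^{-1}K. \tag{2}
$$
We call $W$ a *similarity network*. The kernel and the median rule are those of [1]. Row normalization is implicit there, since opinions must stay in $[0,1]$, and row-stochasticity is assumed explicitly in [3].

The *cutoff level* is $\tau=e^{-r^2/(2\sigma^2)}$, so the removed weights are those below $\tau$. The network is *uncut* if no weight is removed.

In [1], $r=0.9$ and the profiles lie in the unit cube. Our examples can be put in this form, because $K$ is invariant under a common rescaling of the profiles and $r$. An uncut example can be shrunk until its diameter is below $0.9$. Any other example can be scaled to $r=0.9$ and embedded isometrically in a unit cube of higher dimension, by repeating each coordinate $j$ times and dividing by $\sqrt j$.

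### C. Leverage and launch budget

Define
$$
h(t)=(W^T)^t\mathbf 1,\qquad \ell=(1-\lambda)\sum_{t\ge0}\lambda^th(t),\qquad L=\max_j\ell_j. \tag{3}
$$
The entries of $h(t)$ and of $\ell$ sum to $n$, and $\ell/n$ is the PageRank vector with damping factor $\lambda$. We call $\ell_j$ the leverage of community $j$. Since $R\le\alpha_{\max}\sum_t\lambda^tW^t$, the total opinion shift caused by a campaign satisfies
$$
\mathbf 1^TRu\le\frac{\alpha_{\max}}{1-\lambda}\,L\,\|u\|_1 . \tag{4}
$$

To isolate the role of the network, some results use a further assumption.

**Assumption 2 (identical communities).** The parameters $f_i,m_i,\delta_i,\alpha_i,\lambda_i,\xi_i,x^0_i$ have common values $1/n,m,\delta,\alpha,\lambda,\xi,x_0$. With $b=\beta m$, $\eta=\alpha/(1-\lambda)$ and $\bar u=1-x_0$, the number
$$\mu:=\frac1{\bar u}\Big(\frac{\delta}{b\eta}-x_0\Big)$$
belongs to $(0,1)$.

In this case $R\mathbf 1=\eta\mathbf 1$ and $\mathbf 1^TR=\eta\ell^T$. The reproduction number of [1] becomes the spectral radius of $(1-\delta)I+\frac bn x^*(u)\mathbf 1^T$, namely
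$$
R_0(u)=1-\delta+b\operatorname{ave}(x^*(u))=1+b\eta\Big(\frac{\ell^Tu}{n}-\mu\bar u\Big). \tag{5}
$$
If $R_0(u)>1$, the adoption-free equilibrium is unstable and an equilibrium with positive adoption exists [1, Theorem 1]. We therefore define the *launch budget*
$$U(W)=\inf\{\|u\|_1:\ u\text{ admissible},\ R_0(u)>1\}.$$

For the equal split the corresponding budget is $U_0=\mu\bar un$, a fraction $\mu$ of the maximal campaign. By (5),
$$U(W)\ge U_0/L. \tag{6}$$
Equality holds when $\mu n<L$, because the budget can then be given to a single community of leverage $L$. Thus $L$ is exactly the largest factor by which targeting can reduce the launch budget on a given network.

## III. Leverage analysis

### A. Dependence on the number of communities

The first result places no restriction on the number of survey items.

**Theorem 1.** *Let $\lambda\in(0,1)$.*

*(i) Every similarity network with cutoff level $\tau$ satisfies $h_j(t)\le\sqrt{n+\tau n^2}$ for all $j$ and $t$. Hence*
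$$L\le1-\lambda+\lambda\sqrt{n+\tau n^2}.$$
*For all $n\ge100$ and $\tau\in[0,1)$, some such network has $L\ge\frac{\lambda}{17}\sqrt{n+\tau n^2}$.*

*(ii) Every uncut similarity network satisfies, for all $j$ and $t$,*
$$h_j(t)\le\min\Big\{\frac{1+\sqrt n}{2},\ \frac{\sqrt{\theta n}}2+6\Big\}.$$
*Hence $L\le\frac\lambda2\sqrt{\theta n}+6$. For every $n\ge100$, some uncut similarity network has $L\ge\frac\lambda2\sqrt{\theta n}-2$.*

The cutoff is introduced in [1] to avoid an overly dense graph. Part (i) shows a side effect: leverage of order larger than $\sqrt n$ becomes possible exactly when $\tau n\to\infty$. Part (ii) implies that every sequence of uncut similarity networks with $n\to\infty$ is pre-uniformly wise in the sense of [8].

For $n=25$, the size used in [1], part (ii) gives $L\le1+2\lambda<3$. With 25 identical communities and no cut link, no allocation can therefore save a factor of three, whatever the survey answers are.

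### B. Dependence on the number of survey items

The networks that attain Theorem 1 have high dimension. The next result shows that this is unavoidable.

**Theorem 2.** *Let $k\ge1$ and $\lambda\in(0,1)$, and consider profiles in $\mathbb R^k$, with $n$ arbitrary.*

*(i) Every uncut similarity network satisfies*
$$h_j(t)\le(2t+1)^{k/4}\ \text{ for all }j,t,\qquad L\le3\Big(\frac{k}{1-\lambda}\Big)^{k/4}.$$

*(ii) If $\lambda\ge1/2$, some uncut similarity network has $L\ge\big(ck/(1-\lambda)\big)^{k/4}$, where $c>0$ is an absolute constant.*

*(iii) With any cutoff, $L\le C_k(1-\lambda)^{-k/4}$, where $C_k$ depends only on $k$.*

For identical communities with fixed parameters and a fixed questionnaire, (6) now shows that the launch budget is linear in $n$.

## IV. Comparison between targeted control strategies

The four rules of [1] divide a budget in proportion to $f_j$, to $f_jm_j$, to in-degree and to PageRank. We take the in-degree to be the weighted degree $\kappa_j$ of the similarity matrix. Under Assumption 2, the first two rules are the equal split.

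### A. Opinion-based control policies

The median bandwidth keeps the in-degree rule from concentrating the budget.

**Proposition 1.** *In every uncut similarity network,*
$$\frac{\kappa_j}{\sum_i\kappa_i}\le\frac{(4e)^{1/4}}{n}<\frac{1.82}{n}\qquad\text{for all }j.$$
*The constant $(4e)^{1/4}$ is best possible.*

An optimal allocation can save much more, but only if the required change of opinion lies below a threshold.

**Theorem 3.** *Let Assumption 2 hold with parameters independent of $n$. Let $U_n$ be the infimum of $U(W)$ over uncut similarity networks with $n$ communities.*

*(i) If $\mu<\lambda\theta$, then, as $n\to\infty$,*
$$\frac{2\mu}{\lambda\theta}-o(1)\ \le\ \frac{U_n}{\bar u\sqrt{\theta n}}\ \le\ \frac{2\mu}{\lambda\theta-\mu}+o(1).$$

*(ii) If $\mu>\lambda\theta$, then every similarity network that is uncut or has $r\ge\sigma$ satisfies*
$$\frac{(\mu-\lambda\theta)^2}{25}\ \le\ \frac{U(W)}{\bar un}\ \le\ \mu .$$

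The threshold comes from the median rule. Half of all pairs are strongly linked, so about $n/\sqrt2$ communities or more have large degree. A budget of order $o(n)$ cannot move their average opinion.

### B. Dissatisfaction-based policies

The next result converts one policy into the other. It holds for heterogeneous communities.

**Proposition 2.** *Let $(a,d,x)$ be an equilibrium of (1) under an opinion control $u$. There is a dissatisfaction control $v$ under which (1) has an equilibrium with the same $a$ and $d$, and*
$$\|v\|_1\le\frac{\alpha_{\max}\,L}{(1-\lambda)\min_ix^*_i(0)}\,\|u\|_1 .$$

So the dissatisfaction that accompanies an opinion campaign at equilibrium is not specific to that policy. Moreover, for fixed behavioral parameters, opinion control can be much cheaper at equilibrium only if $L$ is large. The last result shows that it can indeed be much cheaper, even with a rule used in [1].

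**Theorem 4.** *Let Assumption 2 hold with parameters independent of $n$, and suppose that $\mu<\lambda\theta$ and $\xi<\alpha\mu\bar u$. Fix any damping factor in $(0,1)$ for the PageRank rule. There are constants $C,y_*>0$ such that, for every large $n$, some uncut similarity network and some budget $U\le C\sqrt n$ have the following properties, from every initial state with $y(0)>0$.*

*(i) The opinion control given by the PageRank rule is admissible, and*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}y(t)\ge y_* .$$

*(ii) Under the opinion controls given by the size, mobility and in-degree rules, $y(t)\to0$.*

*(iii) Under every dissatisfaction control with $\|v(t)\|_1\le U$ for all $t$, constant or not,*
$$\limsup_{t\to\infty}y(t)\le CU/n=O(n^{-1/2}).$$

The first inequality in (iii) is proved for every budget. Matching the campaign in (i) through dissatisfaction control therefore costs order $n$. Part (i) applies in particular to an equilibrium with positive adoption. Hence the factor of order $\sqrt n$ given by Proposition 2 and Theorem 1(ii) cannot be improved.

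## V. Conclusion

The procedure that turns survey answers into a network limits what targeting can achieve, before any data are seen. For identical communities and fixed $\lambda$, the saving is bounded when the questionnaire is fixed. It is at most of order $\sqrt n$ when no link is cut, and it can be linear in $n$ with a cutoff. The observed agreement between in-degree and PageRank, and the observed superiority of dissatisfaction control, do not extend to all networks produced by this procedure.

Our extremal networks are large, and they do not contradict the simulations of [1]. The two constants in Theorem 3(i) agree only to first order as $\mu\to0$, and the case $\mu=\lambda\theta$ is left open.

## Appendix

### A. Preliminary lemmas

Unless stated otherwise we scale the profiles so that $\sigma=1$, and for uncut networks we take $r=\infty$. The symmetric matrix $S=D^{-1/2}KD^{-1/2}$ is similar to $W$, so $\|S\|_2=1$. Put $g(t)=D^{-1}h(t)$. Since $W^T=DWD^{-1}$ and $\kappa_i\ge1$,
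$$
g(t)=W^tD^{-1}\mathbf 1=D^{-1/2}S^tD^{-1/2}\mathbf 1,\qquad 0\le g(t)\le\mathbf 1,\qquad h(t+1)=Kg(t). \tag{7}
$$
The functions $\phi_z(p)=(2/\pi)^{k/4}e^{-|p-z|^2}$ satisfy $\langle\phi_z,\phi_{z'}\rangle=e^{-|z-z'|^2/2}$ in $L^2(\mathbb R^k)$. Thus an uncut Gaussian kernel matrix is positive semidefinite at every bandwidth, and then $0\preceq S\preceq I$.

**Lemma 1.** *If $r\ge\sigma$, then $\sum_i\kappa_i\ge e^{-1/2}n^2/2$. Moreover, for every $\omega>0$, at most $\theta n+6\omega$ communities have $\kappa_i<\omega$.*

*Proof.* Counting the diagonal, at least $n^2/2$ ordered pairs are at distance at most $\sigma$. Each has weight at least $e^{-1/2}>1/2$, which gives the first claim.

A community with $\kappa_i<\omega$ is the first member of at most $2\omega$ such pairs. So at most $4n\omega$ of these pairs involve a community of degree below $\omega$. The number $n'$ of the other communities satisfies $n'^2\ge n^2/2-4n\omega$, and hence $n'\ge n/\sqrt2-4\sqrt2\,\omega\ge n/\sqrt2-6\omega$. ∎

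The next lemma enforces the median rule in our constructions.

**Lemma 2.** *Take $n_0$ profiles, and compute their leverages with bandwidth $1$ and a given cutoff. One can add profiles so that the median distance is $1$, the original leverages change arbitrarily little, and the new leverages are arbitrarily close to $1$. This can be done*

*(a) in a higher dimension, with any total $n$ such that $n_0\le\theta n-2$;*

*(b) in the same dimension, with total $n=7n_0$.*

*Proof.* For (a), add the vertices of a regular simplex with side $1$ and $n'=n-n_0\ge n/\sqrt2+2$ vertices. Since $n'(n'-1)>n(n-1)/2$, more than half of all distances equal $1$.

For (b), add two groups of $3n_0$ coincident points, at distance $1$ from each other and far from the original points. Fewer than $10n_0^2$ unordered pairs have distance below $1$, and fewer than $10n_0^2$ have distance above $1$. There are at least $21n_0^2$ pairs, so the median is $1$.

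In both cases, translate the added points to infinity. Then $K$ tends to a block diagonal matrix, whose added block has all leverages equal to $1$ by symmetry. The claim follows because $\ell$ is continuous in $K$. ∎

A *star* consists of $J$ hubs at the origin and $N\ge2$ leaves at the points $\rho e_1,\dots,\rho e_N$ on the coordinate axes. With bandwidth $1$, the hub-leaf weight is $w=e^{-\rho^2/2}$ and the leaf-leaf weight is $w^2$. Let $X$ be the total leverage of the hubs.

**Lemma 3.** *(a) If no link is cut and $w=N^{-1/2}$, then $X\ge\lambda NJ/(J+2\sqrt N)$.*

*(b) If $J=1$ and exactly the links between distinct leaves are cut, then $X\ge\lambda Nw/3$.*

*Proof.* Let $P$ and $P'$ be the total weights that a leaf row and a hub row of $W$ assign to the hubs. Summing $\ell=(1-\lambda)\mathbf 1+\lambda W^T\ell$ over the hubs gives
$$X=(1-\lambda)J+\lambda\big(P'X+P(N+J-X)\big).$$
In case (a),
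$$P'=\frac{Jw}{Jw+Nw^2}\ \ge\ P=\frac{Jw}{Jw+1+(N-1)w^2}\ \ge\ \frac{J}{J+2\sqrt N},$$
so $X\ge\lambda PN$ gives the claim. In case (b), $P=w/(1+w)$ and $X\ge\lambda P(N-X)$. Hence $X\ge\lambda PN/(1+P)\ge\lambda Nw/3$. ∎

### B. Proof of Theorem 1

The upper bounds are trivial for $t=0$. Fix $j$ and $t\ge1$, and write $g=g(t-1)$ and $H=h_j(t)=(Kg)_j$.

*Upper bound in (i).* Let $\tilde K$ be the kernel matrix without cutoff, so that $K\le\tilde K\le K+\tau\mathbf 1\mathbf 1^T$. The Cauchy-Schwarz inequality for $\tilde K$ and (7) give
$$H^2\le(\tilde Kg)_j^2\le g^T\tilde Kg\le g^Th(t)+\tau(\mathbf 1^Tg)^2\le n+\tau n^2 .$$

*Upper bounds in (ii).* Let $w_i=K_{ij}$ and $q_i=\sqrt{w_i}$. The entrywise square root $Q$ of $K$ is again a Gaussian kernel matrix. It has unit diagonal and $j$-th column $q$, so the Schur complement $\Gamma=Q-qq^T$ is positive semidefinite. Now
$$K=Q\circ Q=ww^T+2\,(qq^T)\circ\Gamma+\Gamma\circ\Gamma .$$
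The middle term is positive semidefinite. The last term has nonnegative entries and diagonal $(1-w_i)^2$. Since $g\ge0$, setting $p_i=(1-w_i)g_i$ we obtain
$$g^TKg\ge H^2+\sum_ip_i^2. \tag{8}$$

On the other hand, $0\preceq S\preceq I$ implies $S^{2t-1}\preceq S^{t-1}$. By (7),
$$
g^TKg=\mathbf 1^TD^{-1/2}S^{2t-1}D^{-1/2}\mathbf 1\le\mathbf 1^TD^{-1/2}S^{t-1}D^{-1/2}\mathbf 1=\mathbf 1^Tg=H+\sum_ip_i .
$$
Together with (8), this yields
$$H^2-H\le\sum_i(p_i-p_i^2). \tag{9}$$
Each term on the right is at most $1/4$, and $p_j=0$. Thus $(H-\frac12)^2\le n/4$, which is the first bound.

For the second bound, apply Lemma 1 with $\omega=\sqrt n$. The communities with $\kappa_i<\sqrt n$ contribute at most $(\theta n+6\sqrt n)/4$ to (9). Each of the others has $p_i\le g_i\le h_i(t-1)/\sqrt n$, so together they contribute at most $\sqrt n$. Since $5\sqrt\theta>5/2$,
$$\Big(H-\frac12\Big)^2\le\frac{\theta n}4+\frac52\sqrt n+\frac14\le\Big(\frac{\sqrt{\theta n}}2+5\Big)^2 .$$
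The bounds on $L$ follow from (3) and $h(0)=\mathbf 1$.

*Lower bounds.* Take a star with $J=1$ and $N=\lfloor\theta n\rfloor-3$, and complete it by Lemma 2(a). For $n\ge100$ we have $N\ge\theta n-4\ge n/4$.

If $\tau\le1/N$, choose $w=N^{-1/2}$. No link of the star is cut, and Lemma 3(a) gives
$$X\ge\frac{\lambda N}{1+2\sqrt N}\ge\lambda\max\Big\{\frac{\sqrt N}3,\ \frac{\sqrt N}2-\frac14\Big\}.$$
For $\tau=0$ this proves the lower bound in (ii), because $\sqrt N\ge\sqrt{\theta n}-2$.

If $\tau>1/N$, choose $\rho$ slightly above $r/\sqrt2$. Within the star, exactly the leaf-leaf links are then cut, and $w$ is arbitrarily close to $\sqrt\tau$. So Lemma 3(b) applies.

In both cases, up to an arbitrarily small error,
$$L\ge\frac\lambda3\max\{\sqrt N,N\sqrt\tau\}\ge\frac{\lambda}{12\sqrt2}\sqrt{n+\tau n^2}.$$
Since $12\sqrt2<17$, the lower bound in (i) follows. ∎

### C. Proof of Theorem 2

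*(i)* Assume $z_j=0$ and $t\ge1$. Define $\Phi:\mathbb R^n\to L^2(\mathbb R^k)$ by $\Phi e_i=\kappa_i^{-1/2}\phi_{z_i}$. Then $\Phi^*\Phi=S$, so $\|\Phi\|=1$. By (7),
$$h_j(t)=\sum_i\kappa_i^{-1/2}q_i,\qquad q:=S^{t-1}\Phi^*\phi_0. \tag{10}$$

For $\zeta\in\mathbb R^k$, let $E_\zeta=\operatorname{diag}(e^{\zeta\cdot z_i})$, and let $T_\zeta$ be the translation of $L^2$ that maps $\phi_z$ to $\phi_{z+\zeta}$. Completing the square in each entry gives
$$E_\zeta SE_\zeta^{-1}=e^{|\zeta|^2/2}\,\Phi^*T_\zeta\Phi,\qquad E_\zeta\Phi^*\phi_0=e^{|\zeta|^2/2}\,\Phi^*\phi_\zeta .$$
Since $T_\zeta$ is unitary, $\sum_iq_i^2e^{2\zeta\cdot z_i}=\|E_\zeta q\|_2^2\le e^{t|\zeta|^2}$. Multiplying by $e^{-2t|\zeta|^2}$ and integrating over $\zeta$, we get
$$\sum_iq_i^2\,e^{|z_i|^2/(2t)}\le2^{k/2}. \tag{11}$$

Next let $F(p)=e^{-\nu|p|^2}$ with $\nu=1/(4t-1)$. Gaussian integration gives
$$\frac{\langle F,\phi_z\rangle^2}{\|F\|^2}=\Big(\frac{4\nu}{(1+\nu)^2}\Big)^{k/2}e^{-2\nu|z|^2/(1+\nu)}=\Big(\frac{4t-1}{4t^2}\Big)^{k/2}e^{-|z|^2/(2t)} .$$
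The inequality $\|\Phi^*F\|_2\le\|F\|$ therefore reads
$$\sum_i\kappa_i^{-1}e^{-|z_i|^2/(2t)}\le\Big(\frac{4t^2}{4t-1}\Big)^{k/2}. \tag{12}$$
By (10)–(12) and the Cauchy-Schwarz inequality,
$$h_j(t)\le\Big(\frac{8t^2}{4t-1}\Big)^{k/4}\le(2t+1)^{k/4}.$$

Finally, let $G$ take the value $t\ge0$ with probability $(1-\lambda)\lambda^t$. Then $(1-\lambda)G$ is stochastically dominated by an exponential variable of mean $1$, so $\mathbb Ee^{(1-\lambda)G/2}\le2$. Applying $p^{k/4}\le k^{k/4}e^{p/4}$ to $p=(1-\lambda)(2G+1)$ gives
$$L\le\mathbb E(2G+1)^{k/4}\le2e^{1/4}\Big(\frac k{1-\lambda}\Big)^{k/4},$$
and $2e^{1/4}<3$.

*(ii)* We start in dimension one, with bandwidth $1$ and an integer $M\ge1$. Place $M$ profiles at $0$ and one at each of $1,\dots,M^2$. Let $j$ be one of the profiles at $0$. These all have the same value of $g(t)$.

Since $\sum_{p\ge1}e^{-p^2/2}<1$, we have $\sum_i\kappa_i\le M^2+2M+3M^2\le6M^2$. Also $\sum_i\kappa_ig_i(t)=M+M^2$. Hence $\max_ig_i(t)\ge1/6$.

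By (7) and the bound $(1-p)p^{2t}\le1/(2t)$ on $[0,1]$,
$$\sum_{i<l}K_{il}\big(g_i(t)-g_l(t)\big)^2=\mathbf 1^TD^{-1/2}(I-S)S^{2t}D^{-1/2}\mathbf 1\le\frac{M+M^2}{2t}\le\frac{M^2}t .$$
Every profile is joined to $j$ by a path of at most $M^2$ links, each of weight above $1/2$. The Cauchy-Schwarz inequality along this path gives $|g_i(t)-g_j(t)|^2\le2M^4/t$. For $t\ge288M^4$ it follows that $g_j(t)\ge1/12$, and so $h_j(t)=\kappa_jg_j(t)\ge M/12$.

The $k$-fold Cartesian power of this configuration has transition matrix $W^{\otimes k}$. Its community $(j,\dots,j)$ therefore has leverage at least $\lambda^{288M^4}(M/12)^k$.

Let $M_0=\big(k/(288(1-\lambda))\big)^{1/4}$. If $M_0<1$, the claim holds for any $c\le1/288$, because $L\ge1$. Otherwise take $M=\lfloor M_0\rfloor\ge M_0/2$. As $\lambda\ge e^{-2(1-\lambda)}$ for $\lambda\ge1/2$, the leverage is at least $(e^{-2}M_0/24)^k$. Lemma 2(b) enforces the median rule with an arbitrarily small loss.

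*(iii)* Scale so that $\min\{\sigma,r\}=1$, and assume $z_j=0$. Below, $C\ge1$ denotes constants depending only on $k$. We have $K_{il}\le2e^{-|z_i-z_l|^2/2}$ for all pairs, and $K_{il}>1/2$ when $|z_i-z_l|\le1$. Partition $\mathbb R^k$ into a grid of cubes of diameter $1$. Every cube $\mathcal Q$ then satisfies the covering bound (cf. [10])
$$\sum_{z_i\in\mathcal Q}1/\kappa_i\le2. \tag{13}$$

For $\epsilon\in(0,1]$, put
$$\psi_i=e^{-\epsilon|z_i|},\qquad p_i=\psi_i\ell_i/\kappa_i,\qquad Y^2=\sum_i\kappa_ip_i^2 .$$
Multiply the identity $\ell_i=1-\lambda+\lambda\sum_lK_{il}\ell_l/\kappa_l$ by $\psi_ip_i$ and sum over $i$. By symmetry of $K$,
$$Y^2=(1-\lambda)\sum_i\psi_ip_i+\lambda\sum_{i,l}K_{il}\cosh\big(\epsilon(|z_i|-|z_l|)\big)\,p_ip_l .$$
The hyperbolic cosine is at most $1+\epsilon^2e^{|z_i-z_l|}$, and $p^TKp\le Y^2$.

By (13), the sums $p_{\mathcal Q}=\sum_{z_i\in\mathcal Q}p_i$ satisfy $\sum_{\mathcal Q}p_{\mathcal Q}^2\le2Y^2$. The supremum of $2e^{-|z-z'|^2/2+|z-z'|}$ over $z\in\mathcal Q$, $z'\in\mathcal Q'$ is symmetric in the two cubes, and its sum over $\mathcal Q'$ is at most $C$. Hence $\sum_{i,l}K_{il}e^{|z_i-z_l|}p_ip_l\le CY^2$, and
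$$(1-\lambda-C\epsilon^2)\,Y^2\le(1-\lambda)\,Y\Big(\sum_i\psi_i^2/\kappa_i\Big)^{1/2}.$$

Choose $\epsilon^2=(1-\lambda)/(2C)$ with this $C$. By (13), $\sum_i\psi_i^2/\kappa_i\le C\epsilon^{-k}$, so $Y\le C(1-\lambda)^{-k/4}$. Using (13) once more,
$$\ell_j\le1+\sum_iK_{ji}\frac{p_i}{\psi_i}\le1+Y\Big(\sum_i\frac{K_{ji}^2e^{2|z_i|}}{\kappa_i}\Big)^{1/2}\le1+CY. \qquad∎$$

### D. Proof of Proposition 1

Let $V=\mathbf 1^TK\mathbf 1$. The Cauchy-Schwarz inequality for $K$ gives $\kappa_j\le\sqrt V$. By Lemma 1, $n\kappa_j/V\le n/\sqrt V\le(4e)^{1/4}$.

For sharpness, take a regular simplex with side $1$ and $n'=\lceil n/\sqrt2\rceil+1$ vertices, so that the median distance is $1$. Add a profile $j$ at its centroid, and place the remaining profiles far from these and from each other. The circumradius is below $1/\sqrt2$, so $\kappa_j\ge e^{-1/4}n'$, while $V=e^{-1/2}n'^2+O(n)$. Thus $n\kappa_j/V\to\sqrt2\,e^{1/4}=(4e)^{1/4}$. ∎

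### E. Proof of Theorem 3

*(i)* The lower bound follows from (6) and Theorem 1(ii).

For the upper bound, fix $B>2\mu/(\lambda\theta-\mu)$. Then we can choose $\mu'$ with $\mu<\mu'<\lambda\theta B/(B+2)$. Take the star of Lemma 3(a) with
$$J=\lceil B\sqrt{\theta n}\,\rceil,\qquad N=\lfloor\theta n\rfloor-2-J,$$
and complete it by Lemma 2(a), changing each leverage by at most $1/n$. The total leverage of the hubs satisfies
$$\frac Xn\ge\frac{\lambda\theta B}{B+2}-o(1), \tag{14}$$
which exceeds $\mu'$ for large $n$. Give $\bar u$ to each hub. By (5), $R_0(u)\ge1+b\eta\bar u(\mu'-\mu)>1$. Hence $U_n\le\bar uJ$, and letting $B$ decrease to $2\mu/(\lambda\theta-\mu)$ proves the claim.

*(ii)* The equal split gives the upper bound. For the lower bound, let $u$ be admissible with $\|u\|_1=\varphi\bar un$, where $0<\varphi\le1$. We have $W^tu\le\bar u\mathbf 1$, $\kappa^TW=\kappa^T$ and $\kappa\le n\mathbf 1$. Splitting the communities according to whether $\kappa_i<\omega$ and using Lemma 1, we obtain
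$$h(t)^Tu=\sum_i(W^tu)_i\le\bar u(\theta n+6\omega)+\frac{\kappa^TW^tu}{\omega}\le\bar u\Big(\theta n+6\omega+\frac{\varphi n^2}\omega\Big).$$
The choice $\omega=n\sqrt{\varphi/6}$ gives $h(t)^Tu\le\bar un(\theta+5\sqrt\varphi)$. For $t=0$ we have the better bound $h(0)^Tu\le5\bar un\sqrt\varphi$. Therefore
$$\ell^Tu\le\bar un(\lambda\theta+5\sqrt\varphi).$$
By (5), $R_0(u)>1$ forces $5\sqrt\varphi>\mu-\lambda\theta$. ∎

### F. Proof of Proposition 2

At the given equilibrium,
$$x=x^*(0)+Ru+y(I-\Lambda W)^{-1}\Xi\mathbf 1,\qquad \beta m_ix_is_iy=\delta_ia_i=\gamma x_id_i .$$
Set $x'=x-Ru$ and $v_i=(Ru)_i/x_i\in[0,1)$, so that $x_i'=(1-v_i)x_i$. The vector $x'$ solves the opinion equation with $u=0$ and the same $y$. Multiplying the three flows by $1-v_i$ gives
$$\beta m_ix_i's_iy=\delta_i(1-v_i)a_i=\gamma x_i'd_i .$$
Thus $(a,d,x')$ is an equilibrium under $v$. The bound on $\|v\|_1$ follows from $x\ge x^*(0)$ and (4). ∎

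### G. Proof of Theorem 4

We use the network from the proof of Theorem 3(i), with $B$ and $\mu'$ fixed.

*(i)* Let $\lambda'$ be the damping factor of the PageRank rule, and let $X'$ be the total leverage of the hubs computed with $\lambda'$. Place the added simplex far enough away for Lemma 2 to apply to both $\lambda$ and $\lambda'$. By (14) with $\lambda'$ in place of $\lambda$, the ratio $X'/n$ is bounded away from zero.

The hubs have the same leverage $X'/J$, which tends to infinity, while every other leverage is at most $1+o(1)$ by symmetry and Lemma 2. With the budget
$$U=\bar uJn/X'=O(\sqrt n),$$
the PageRank rule therefore gives exactly $\bar u$ to each hub and less to every other community. It is admissible, and $R_0(u)\ge R_*:=1+b\eta\bar u(\mu'-\mu)>1$.

It remains to bound adoption from below. Under Assumption 2, $y=\operatorname{ave}(a)$ and
$$y(t+1)=y(t)\big(1-\delta+bZ(t)\big),\qquad Z=\operatorname{ave}(x\circ s)\ge0 .$$
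The opinion equation gives $x(t)\ge x^*(u)-\lambda^t\mathbf 1$. Hence
$$Z(t)\ge\operatorname{ave}(x^*(u))-\lambda^t-y(t)-\operatorname{ave}(x(t)\circ d(t)).$$
On $Z\ge0$, the function $\ln(1-\delta+bZ)$ is increasing with Lipschitz constant $b/(1-\delta)$. Thus
$$\ln\frac{y(t+1)}{y(t)}\ge\ln R_*-\frac b{1-\delta}\Big(\lambda^t+y(t)+\operatorname{ave}(x(t)\circ d(t))\Big). \tag{15}$$

Summing the equation for $d$ gives $\gamma\sum_{t<T}\operatorname{ave}(x(t)\circ d(t))\le1+\delta\sum_{t<T}y(t)$. Now sum (15) over $t<T$, use $y(T)\le1$, and divide by $T$. This gives
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}y(t)\ge y_*:=\frac{\gamma(1-\delta)\ln R_*}{b(\gamma+\delta)},$$
and $y_*$ does not depend on $n$.

*(ii) and (iii).* The hypothesis $\xi<\alpha\mu\bar u$ is equivalent to
$$\varepsilon:=\delta-b(\eta x_0+1-\eta)>0 .$$
From $\|x(t+1)\|_\infty\le\alpha(x_0+\|u\|_\infty)+\lambda\|x(t)\|_\infty+\xi$ we get
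$$b\limsup_{t\to\infty}\|x(t)\|_\infty\le\delta-\varepsilon+b\eta\|u\|_\infty .$$
Averaging the equation for $a$ then gives, as $t\to\infty$,
$$y(t+1)\le\big(1-\varepsilon+b\eta\|u\|_\infty+o(1)\big)\,y(t)+\frac{\delta\|v(t)\|_1}{n}. \tag{16}$$

For the three rules in (ii), $v=0$ and, by Proposition 1, $\|u\|_\infty\le2U/n=O(n^{-1/2})$. For large $n$ we have $b\eta\|u\|_\infty<\varepsilon$, so (16) gives $y(t)\to0$.

In (iii), $u=0$, and (16) gives $\limsup_ty(t)\le\delta U/(\varepsilon n)$ for every budget $U$. ∎
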